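# Tight integrality gaps for cubic 2EC: $\frac76$ for 3-edge-connected graphs with an obliged matching, $\frac98$ with no obliged edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum size 2-edge-connected spanning subgraph problem (henceforth 2EC) when a given set of obliged edges must belong to the solution. Boyd, Fu and Sun used obliged edges as a tool in their $\frac54$-approximation for subcubic 2EC. We ask what such edges do to the integrality gap.

We show that every matching of a 3-edge-connected cubic graph with $n$ nodes extends to a 2-edge-connected spanning subgraph with at most $\frac76n$ edges, and that the integrality gap for these instances is exactly $\frac76$. For arbitrary obliged edges in any bridgeless graph, we discard at least half as many edges as the linear programming relaxation does. The gap for subcubic graphs with arbitrary obliged edges therefore lies between $\frac76$ and $\frac54$. The same method shows that the gap for cubic bridgeless graphs with no obliged edges is exactly $\frac98$. All the upper bounds come with polynomial-time algorithms.

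*Keywords:* 2-edge-connected spanning subgraph, obliged edges, integrality gap, approximation algorithm, cubic graphs

## 1. Introduction

Let $G=(V,E)$, $|V|=n$, be a *bridgeless* (i.e. 2-edge-connected) multigraph, and let $\Omega\subseteq E$ be a set of *obliged* edges. The problem $2EC(G,\Omega)$ asks for a 2-edge-connected spanning subgraph $H=(V,J)$ with $\Omega\subseteq J$ and $|J|$ minimum. It models the thinning of a network which must survive the failure of a link, and in which some links cannot be given up. For $\Omega=\emptyset$ this is the usual problem $2EC(G)$, which is MAX SNP-hard even for subcubic graphs [2].

Boyd, Fu and Sun [1] formulated $2EC(G,\Omega)$ and its linear programming (henceforth LP) relaxation on the way to their $\frac54$-approximation for subcubic $2EC(G)$. Their guarantee contains an additive term $|\Omega|/4$. In their application this term is paid for by the 2-edge cuts and degree 2 nodes from which the obliged edges arise. When $\Omega$ is part of the input nothing pays for it, and for a perfect matching $\Omega$ their bound is about $\frac{11}{8}n$. This leads to the question of this paper: *what is the integrality gap of $2EC(G,\Omega)$ itself?*

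In Section 2 we use obliged edges to recurse over 3-edge cuts. Each edge of the cut is made obliged on at least one side, and the side is chosen so that the two solutions combine without loss. In Section 3 we use this recursion to bound the number of edges that can be discarded. In Section 4 we deduce a $\frac76$-approximation for 3-edge-connected cubic graphs with an obliged matching, and a $\frac54$-approximation for subcubic bridgeless graphs with arbitrary obliged edges. In Section 5 we obtain a $\frac98$-approximation for $2EC(G)$ on cubic bridgeless graphs. All three guarantees are relative to the LP.

In Section 6 we show that the integrality gaps $\frac76$ and $\frac98$ are exact. We also show that allowing nodes of degree 4 raises the gap for obliged matchings to at least $\frac65$. So in this setting subcubic graphs are not the worst case, in contrast with what the experiments in [1] suggest for $2EC(G)$. We do not determine the gap for subcubic graphs with arbitrary obliged edges. We conjecture that it is also $\frac76$.

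### 1.1. Literature review on 2EC

For general graphs, Sebő and Vygen [3] proved that the integrality gap of $2EC(G)$ is at most $\frac43$. Better ratios are known relative to the integer optimum, most recently $\frac{59}{48}+\varepsilon$ [4]. For subcubic bridgeless graphs the gap was placed between $\frac87$ and $\frac54$ in [1]. The largest ratio found there for simple cubic graphs with up to 16 nodes was $\frac{11}{10}$.

For 3-edge-connected cubic graphs, Boyd, Iwata and Takazawa [5] gave a $\frac65$-approximation, which Takazawa [6] improved to $\frac76$ in the bipartite case. Boyd and Legault [7] wrote the all-$\frac45$ vector as a convex combination of 2-edge-connected spanning subgraphs, and Legault [8] did the same for $\frac79$. Legault's theorem implies that a solution with at most $\frac76n+\frac29|\Omega|$ edges exists, which is $\frac{23}{18}n$ for a perfect matching. We remove the second term for every matching.

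The proofs in [7, 8] do not give polynomial-time algorithms. Haddadan and Newman [9] traced this to the repeated gluing over 3-edge cuts, and obtained the all-$\frac78$ vector efficiently. The recent preprint [10] studies the discarded edges in cubic graphs under the name of removable matchings, and also carries prescribed edges through its induction.

We borrow several ideas. Gluing over small cuts, and deleting an edge when no such cut remains, come from Carr and Ravi [11] and from [7, 8]. The guard node that moves in Section 3 was suggested by the distinguished edge in the induction of [11]. The recursion over 2-edge cuts in Section 5 is that of [1], and the examples in Section 6 are modelled on those of [1, 12].

### 1.2. Notation and background

Graphs may have parallel edges but no loops. For $S\subset V$, let $\overline S=V\setminus S$, and let $\delta(S)$ be the set of edges between $S$ and $\overline S$. This cut is *proper* if $2\le |S|\le n-2$. We write $x(A)$ for $\sum_{e\in A}x_e$. The LP relaxation of $2EC(G,\Omega)$ is

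$$
\begin{array}{lll}
\text{Minimize} & x(E)\\
\text{subject to} & x(\delta(S))\ge 2 & \text{for all } \emptyset\subset S\subset V,\\
& 0\le x_e\le 1 & \text{for all } e\in E,\\
& x_e=1 & \text{for all } e\in\Omega.
\end{array}
$$

The integer and fractional optimal values are denoted by $OPT(G,\Omega)$ and $OPT_{LP}(G,\Omega)$. The *integrality gap* of a class of instances is the supremum of their ratio. We need the following special case of a theorem of Jain [13].

**Theorem 1.** *Given a bridgeless graph with nonnegative edge costs, one can find in polynomial time a 2-edge-connected spanning subgraph whose cost is at most twice that of any feasible solution of the above LP with $\Omega=\emptyset$.*

### 1.3. Free edges and removable sets

It is convenient to count the edges left out of a solution. A *pair* $(G,F)$ consists of a bridgeless graph $G$ and a set $F$ of *free* edges, none of which lies in a 2-edge cut. An instance $(G,\Omega)$ defines the pair in which $F$ consists of all edges that are neither in $\Omega$ nor in a 2-edge cut.

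A set $R\subseteq F$ is *removable* if $G-R$ is bridgeless. A vector $y\in[0,1]^E$ is *fractionally removable* if it is zero outside $F$ and $y(\delta(S))\le|\delta(S)|-2$ for every cut. The solutions of $2EC(G,\Omega)$ are the graphs $G-R$ with $R$ removable. The LP solutions are the vectors $1-y$ with $y$ fractionally removable.

Let $d_F(v)$ be the number of free edges at $v$, and let $V_i=\{v:d_F(v)=i\}$. For subcubic $G$, let $V^*$ be the set of nodes of degree 3 in $V_0$. Summing $x(\delta(v))$ over all nodes gives the lower bound used in [1].

**Lemma 1.** *If $G$ is subcubic, then $OPT_{LP}(G,\Omega)\ge n+|V^*|/2$.*

## 2. Using obliged edges to split a graph along 3-edge cuts

In this section and the next, all pairs are subcubic. A pair is *reduced* if $G$ has no proper cut with at most three edges. For $e\in F$, let $N(e)$ consist of $e$ and the free edges adjacent to it, and put
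$$G_e=G-e,\qquad F_e=F\setminus N(e).$$

**Lemma 2.** *Let $(G,F)$ be a reduced pair.*

*(i) If $n\le3$, then all free edges join the same two nodes.*

*(ii) If $n\ge4$, then $G$ is simple, cubic and 3-edge-connected, and it has no triangle unless $G=K_4$. Moreover, for each $e\in F$, $(G_e,F_e)$ is a pair and is not reduced.*

*Proof.* If $n=3$, some node has degree 2 and its edges are not free. This gives (i).

Let $n\ge4$. Adjacent nodes $u,v$ satisfy $|\delta(\{u,v\})|\ge4$, so both have degree 3 and they are joined by only one edge. Hence $G$ is simple and cubic, and every cut has at least three edges. A triangle defines a 3-edge cut, which is proper unless $n=4$.

For $e=uv$, the graph $G_e$ is bridgeless. Its 2-edge cuts come from the 3-edge cuts of $G$ containing $e$, namely $\delta(u)$ and $\delta(v)$, so they avoid $F_e$. Finally, $G_e$ is not cubic, so the new pair is not reduced. □

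Now let $C=\delta(S)$ be a proper cut with $|C|\le3$. Obtain $G_1$ by shrinking $\overline S$ to a node, and $G_2$ by shrinking $S$. Both are subcubic, and all their cuts are cuts of $G$. A *division* of $F$ is a partition into two possibly empty sets $F_1\subseteq E(G_1)$ and $F_2\subseteq E(G_2)$. Thus each free edge of $C$ stays free on one side and becomes obliged on the other.

A function $\Phi$ on pairs is *subadditive* if
$$\Phi(G,F)\le\Phi(G_1,F_1)+\Phi(G_2,F_2)$$
for every such cut and every division.

The following algorithm depends on a *base rule*. We give one in Section 3 and another in Section 5. Each takes polynomial time, apart from at most one recursive call on a graph $G_e$.

**Algorithm Remove$(G,F)$:**

*Input:* A subcubic pair $(G,F)$.

*Output:* A removable set $R\subseteq F$.

**Case (a):** {Base Case} The pair is reduced.

If $F=\emptyset$, return $\emptyset$. Otherwise, return any one free edge if $n\le3$, and apply the base rule if $n\ge4$.

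**Case (b):** {Recursive Step} There is a proper cut $C=\delta(S)$ with $|C|\le3$. Choose $S$ to be the side with $|S|\le|\overline S|$.

1. For $i=0,1,\dots$, let $R_i$ be the output for $G_1$ with free edges $(F\cap E(G_1))\setminus\{c_0,\dots,c_{i-1}\}$. If $R_i\cap C=\emptyset$, stop. Otherwise let $c_i$ be the unique edge of $R_i\cap C$.
2. Let $a=\max_i|R_i\setminus C|$, and let $j$ be the smallest index with $|R_j|\le a$.
3. Put $F_1=(F\cap E(G_1))\setminus\{c_0,\dots,c_{j-1}\}$ and $F_2=F\setminus F_1$. Let $R'$ be the output for $(G_2,F_2)$.
4. If $R'$ contains some $c_i$, return $R'\cup R_i$. Otherwise return $R'\cup(R_i\setminus C)$ for an index $i$ attaining $a$.

A removable set contains at most one edge of $C$. Step 1 makes at most four calls, and $j$ exists because the last set $R_i$ avoids $C$.

**Lemma 3.** *In Case (b), the set returned is removable, and its size is at least the sum of the sizes of the outputs for $(G_1,F_1)$ and $(G_2,F_2)$. The algorithm runs in polynomial time.*

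*Proof.* Let $R$ be the set returned and let $H=G-R$. The two sets combined in Step 4 agree on $C$, so shrinking either $S$ or $\overline S$ in $H$ gives a bridgeless graph. Each component of $H[S]$ therefore meets at least two edges of $C$. As $|C|\le3$, the graph $H[S]$ is connected, and likewise so is $H[\overline S]$. Hence $H$ is connected, and every cycle of either shrunk graph extends to a cycle of $H$. Thus $H$ is bridgeless.

If $R'$ contains $c_i$, then $i<j$. So $|R_i|\ge a+1$, and hence $|R_i\setminus C|=a$. In both alternatives of Step 4 we therefore have
$$|R|=a+|R'|\ge|R_j|+|R'|,$$
and $R_j$ is the output for $(G_1,F_1)$.

Finally, we show by induction that a graph with $k+2\ge3$ nodes needs at most $k^3$ calls. This is clear for $k=1$. By Lemma 2, a call made by the base rule falls under Case (b). There $G_1$ and $G_2$ have $k_1+2$ and $k_2+2$ nodes, where $1\le k_1\le k_2$ and $k_1+k_2=k$. So the number of calls is at most $2+4k_1^3+k_2^3\le(k_1+k_2)^3$. □

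By Lemma 3, an inductive proof that the output has size at least a subadditive function $\Phi$ only needs to treat Case (a).

## 3. An algorithm for removing about a third of the free edges

A cut is *free* if all its edges are free. A *guard set* is a set $T\subseteq V$ with $|T|\ge2$ which meets both sides of every free 3-edge cut. Let $\gamma(G,F)$ be the minimum size of a guard set, and let
$$\varphi(G,F)=2|F|-\gamma(G,F)+2.$$
We will remove at least $\varphi(G,F)/6$ edges.

For every $S\subset V$,
$$|\delta(S)\cap F|\equiv|S\cap(V_1\cup V_3)|\pmod 2. \tag{1}$$
Hence $V_1\cup V_3$ meets both sides of every free 3-edge cut, and $\gamma(G,F)-2\le|V_1|+|V_3|$. Since $2|F|=|V_1|+2|V_2|+3|V_3|$, we obtain
$$\varphi(G,F)\ge2(|V_2|+|V_3|). \tag{2}$$

**Lemma 4.** *The function $\varphi$ is subadditive.*

*Proof.* We must show that $\gamma(G_1,F_1)+\gamma(G_2,F_2)\le|T|+2$ for a minimum guard set $T$ of $(G,F)$. If $T$ meets both $S$ and $\overline S$, then adding the shrunk nodes to $T\cap S$ and to $T\cap\overline S$ gives guard sets of the two pairs.

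Otherwise, say $T\cap S=\emptyset$. Then $T$ is a guard set of $(G_2,F_2)$. Every cut of $G_1$ has a side contained in $S$, so $(G_1,F_1)$ has no free 3-edge cut and $\gamma(G_1,F_1)=2$. □

In the next two lemmas, $(G,F)$ is reduced, $n\ge4$ and $F\ne\emptyset$. The free 3-edge cuts are then the cuts $\delta(v)$ with $v\in V_3$, so
$$\gamma(G,F)=\max(2,|V_3|). \tag{3}$$

We also note the following.

$(*)$ *If $|\delta(S)|=4$ and two edges of $\delta(S)$ share a node $z\in S$, then $S$ consists of two adjacent nodes.*

Indeed, $S\setminus\{z\}$ is nonempty and its cut has at most three edges, so it is a single node.

Call $S$ a *4-shore* if $\delta(S)$ is a matching of four free edges. The complement of a 4-shore is also a 4-shore.

**Lemma 5.** *Let $e\in F$, and let $T\subseteq V$ with $|T|\ge2$. Suppose that $T$ contains every node of $V_3$ not incident with $N(e)$, and meets every 4-shore $S$ with $e\in\delta(S)$. Then $T$ is a guard set of $(G_e,F_e)$.*

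*Proof.* Let $S$ define a free 3-edge cut of $(G_e,F_e)$. If $e\notin\delta_G(S)$, this cut is $\delta(z)$ for a node $z\in V_3$ not incident with $N(e)$, and $T$ meets both its sides.

Otherwise $\delta_G(S)$ is a free 4-edge cut in which no edge is adjacent to $e$. So neither side consists of two adjacent nodes. By $(*)$, both sides are 4-shores, and $T$ meets them. □

**Lemma 6.** *One of the following holds, and the edges involved can be found in polynomial time.*

*(A) There is an edge $e\in F$ with $\varphi(G_e,F_e)\ge\varphi(G,F)-6$.*

*(B) There is an edge $e\in F$ with $\varphi(G,F\setminus\{e\})\ge\varphi(G,F)$.*

*(C) $|F|\le6$ and there is a removable set of two edges.*

*Proof.* For (A) it suffices to find $e$ and $T$ as in Lemma 5 with
$$2|N(e)|+|T|-\gamma(G,F)\le6. \tag{4}$$

**Case 1:** $|V_3|\le1$.

If $V_3=\emptyset$, let $e$ be any free edge. If $V_3=\{z\}$, take an edge $zu$. Let $e=zu$ if $u\in V_1$, and otherwise let $e$ be the other free edge at $u$. In each case $|N(e)|\le3$, and every node of $V_3$ is incident with $N(e)$. Taking $T$ to be the ends of $e$ gives (4).

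From now on $|V_3|\ge2$, so $\gamma(G,F)=|V_3|$.

**Case 2:** There is a node $w\in V_1$ such that every 4-shore containing $w$ meets $V_3$.

Let $e=wv$ be the free edge at $w$, and let $T=V_3\cup\{v\}$. This set satisfies Lemma 5. If $v\in V_3$, then $|N(e)|=3$ and $|T|=\gamma(G,F)$. Otherwise $|N(e)|\le2$ and $|T|=\gamma(G,F)+1$. Either way (4) holds.

**Case 3:** Every $w\in V_1$ lies in a 4-shore disjoint from $V_3$.

For each $w\in V_1$, let $B_w$ be an inclusionwise minimal such 4-shore. We first show that $B=B_w$ crosses no 4-shore $S$. Suppose instead that the four sets
$$B\cap S,\qquad B\setminus S,\qquad S\setminus B,\qquad \overline{B\cup S}$$
are all nonempty. Their cuts lie in $\delta(B)\cup\delta(S)$, which is a union of two matchings of free edges. So none of the sets is a single node, and each of the cuts is free and has at least four edges. The standard inequalities
$$|\delta(B\cap S)|+|\delta(B\cup S)|\le8,\qquad |\delta(B\setminus S)|+|\delta(S\setminus B)|\le8$$
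show that each has exactly four edges.

Let $A$ be the one of the four sets which contains $w$. We have $|\overline A|\ge3$. Also, $A$ does not consist of two adjacent nodes, since $w$ has only one free edge. By $(*)$, $A$ is a 4-shore, contradicting the minimality of $B$.

Next we show that
$$\text{no 4-shore contains exactly one node of } V_3. \tag{5}$$
The sets $B_w$ do not cross each other and all avoid $V_3$, so any two are nested or disjoint. The maximal ones are thus disjoint and cover $V_1$. By (1), each contains an even number of nodes of $V_1$.

Suppose that $S$ is a 4-shore with $|S\cap V_3|=1$. Then both $S$ and $\overline S$ meet $V_3$. Since $B_w$ avoids $V_3$ and does not cross $S$, it lies inside $S$ or inside $\overline S$. Hence $|S\cap V_1|$ is even. By (1), $|\delta(S)\cap F|$ is odd, a contradiction. This proves (5).

Now consider a node $z\in V_3$ and an edge $zu$. If $u\in V_2$, let $e=uh$ be the other free edge at $u$. Otherwise let $e=zu$ and $h=u$. As $G$ is simple, $h\ne z$. Every 4-shore $S$ with $e\in\delta(S)$ contains exactly one of $z$ and $h$, because $\delta(S)$ is a matching.

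- If $h\notin V_3$, then $|N(e)|\le3$. By (5), the set $T=(V_3\setminus\{z\})\cup\{h\}$ satisfies Lemma 5, and (4) holds.
- If $h\in V_3$, $h\neq u$ and $|V_3|\ge4$, then $|N(e)|=4$. By (5), the set $T=V_3\setminus\{z,h\}$ satisfies Lemma 5, and (4) holds.
- If $h=u\in V_3$ and $|V_3|\ge4$, then dropping $e$ from $F$ lowers both $2|F|$ and $\gamma(G,F)$ by 2, by (3). So (B) holds.

Suppose that none of these applies, for any choice of $zu$. Then $|V_3|\le3$, and each edge at a node of $V_3$ leads to another node of $V_3$, directly or through one node of $V_2$. These paths pair up $3|V_3|$ edge ends, so $V_3=\{z,z'\}$. The nodes $z$ and $z'$ are joined by three such paths, at most one of which is a single edge.

If one is a single edge, the paths cover four nodes, with at most two edges leaving them. Then $G=K_4$ and $|F|=5$. Otherwise they cover five nodes, with at most three edges leaving them. Then $G=K_{3,3}$ and $|F|=6$. In both cases let $p$ and $q$ be the middle nodes of two of the paths. The graph $G-\{zp,z'q\}$ is Hamiltonian, so (C) holds.

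The cases can be distinguished in polynomial time by listing all cuts with four edges. □

**Base Rule 1.** Apply Lemma 6. While the outcome is (B), drop $e$ from $F$ and apply the lemma again. In outcome (A), return $e$ together with the output of Remove$(G_e,F_e)$. In outcome (C), return the two edges.

**Theorem 2.** *For every subcubic pair $(G,F)$, Algorithm Remove with Base Rule 1 returns a removable set $R$ with*
$$|R|\ge\frac{\varphi(G,F)}6=\frac{|F|}{3}-\frac{\gamma(G,F)-2}{6}.$$

*Proof.* We use induction on the recursion. Lemmas 3 and 4 cover Case (b). In Case (a), we have $\varphi=0$ if $F=\emptyset$, and $\varphi\le6$ if $n\le3$. Otherwise the base rule is applied. Outcome (B) does not lower $\varphi$. Outcome (A) gains one edge and lowers $\varphi$ by at most 6. In outcome (C) we return two edges and $\varphi\le12$. □

## 4. Approximation algorithms for $2EC(G,\Omega)$

We now compare Theorem 2 with the LP, starting with the lower bound of Lemma 1.

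**Theorem 3.** *Let $G$ be subcubic and bridgeless, and suppose that one of the following holds:*

*(i) no node is incident with exactly one free edge;*

*(ii) $OPT_{LP}(G,\Omega)=n+|V^*|/2$.*

*Then a solution $H=(V,J)$ of $2EC(G,\Omega)$ with $|J|\le OPT_{LP}(G,\Omega)+\frac n6\le\frac76OPT_{LP}(G,\Omega)$ can be found in polynomial time.*

*Proof.* Under (i), the nodes of degree 3 are those of $V^*\cup V_2\cup V_3$. Let $J=E\setminus R$, with $R$ as in Theorem 2. By (2) and Lemma 1,
$$|J|\le n+\frac{|V^*|+|V_2|+|V_3|}{2}-\frac{|V_2|+|V_3|}{3}\le n+\frac{|V^*|}2+\frac n6\le OPT_{LP}(G,\Omega)+\frac n6. \tag{6}$$

Under (ii), an optimal LP solution $x$ has $x(\delta(v))=3$ on $V^*$ and $x(\delta(v))=2$ elsewhere. So no node meets exactly one fractional edge. Delete the edges with $x_e=0$ and oblige those with $x_e=1$. The vector $x$ remains feasible, and the free edges of the new instance are exactly the fractional edges. Now apply (i). □

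For a matching $\Omega$ in a 3-edge-connected cubic graph we have $V=V_2\cup V_3$, so (6) gives the following.

**Corollary 1.** *Every matching of a 3-edge-connected cubic graph is contained in a 2-edge-connected spanning subgraph with at most $\frac76n$ edges, and such a subgraph can be found in polynomial time.*

For arbitrary $\Omega$ we use an optimal LP solution rather than Lemma 1. The degrees need not be bounded. Replace each node of degree $d\ge4$ by a cycle of $d$ obliged edges, with one of its original edges attached to each node of the cycle. A cut which splits such a cycle contains two obliged edges, and every other cut is a cut of the original graph. So this *expansion* yields a subcubic pair with the same removable sets and fractionally removable vectors.

**Algorithm Half:**

*Input:* A bridgeless graph $G=(V,E)$ and a set $\Omega\subseteq E$.

*Output:* A solution $H=(V,J)$ of $2EC(G,\Omega)$.

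1. Find an optimal LP solution $x$. Put $y=1-x$ and $A=\{e:y_e>\frac12\}$.
2. Run Algorithm Remove with Base Rule 1 on the expanded pair, obtaining $R$.
3. Apply Theorem 1 to $G$, with cost 1 on $A$ and cost 0 elsewhere. Let $Q$ be the set of edges of $A$ missing from the resulting subgraph.
4. Delete the larger of $R$ and $Q$ from $G$.

**Theorem 4.** *The graph returned by Algorithm Half is a solution of $2EC(G,\Omega)$ with*
$$|J|\le\frac{|E|+OPT_{LP}(G,\Omega)}{2}.$$

*Proof.* Let $y'_e=\min(y_e,\frac12)$. We claim that
$$|R|\ge\tfrac23\,y'(F). \tag{7}$$
For any division of $F$, the restriction of $y'$ to $F_i$ is fractionally removable in $(G_i,F_i)$, and $y'(F)=y'(F_1)+y'(F_2)$. By Lemma 3 it therefore suffices to prove (7) for reduced pairs with $F\neq\emptyset$.

If $n\le3$, then $y'(F)\le1=|R|$ by Lemma 2. If $n\ge4$, then $y'(\delta(v))\le d_F(v)/2$ for all $v$, and $y'(\delta(v))\le1$ for $v\in V_3$. Summing over the nodes, and using (3) and Theorem 2, we get
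$$4y'(F)\le2|F|-|V_3|\le\varphi(G,F)\le6|R|.$$
This proves (7).

Since $A\subseteq F$, the set $Q$ is removable. By Theorem 1,
$$|Q|\ge|A|-2x(A)=\sum_{e\in A}(2y_e-1)=2y(F)-2y'(F).$$
Together with (7) this gives $3|R|+|Q|\ge2y(F)$. So the larger of the two sets has at least $\frac12y(F)=\frac12(|E|-OPT_{LP}(G,\Omega))$ edges. □

A subcubic graph has $|E|\le\frac32n\le\frac32OPT_{LP}(G,\Omega)$, which gives the next corollary.

**Corollary 2.** *For subcubic bridgeless graphs and arbitrary $\Omega$, Algorithm Half returns a solution with at most $\frac54OPT_{LP}(G,\Omega)$ edges.*

## 5. A $\frac98$-approximation algorithm for $2EC(G)$ for cubic bridgeless graphs

When few edges are obliged, a different base rule does better. An *island* of a pair $(G,F)$ is the node set $K$ of a component of $(V,E\setminus F)$, and its *weight* is $\sum_{v\in K}d_F(v)$. Define
$$
c(G,F)=\begin{cases}0&\text{if }F=\emptyset,\\ 1&\text{if }|F|=3\text{ or every island has weight }3,\\ 2&\text{otherwise,}\end{cases}
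$$
and let $\psi(G,F)=|F|+c(G,F)$. Note that $\psi(G,F)\le4$ whenever $|F|\le3$.

**Base Rule 2.** Choose $e\in F$ maximizing $\psi(G_e,F_e)$. Return $e$ together with the output of Remove$(G_e,F_e)$.

**Theorem 5.** *For every subcubic pair $(G,F)$, Algorithm Remove with Base Rule 2 returns a removable set $R$ with $|R|\ge\frac14(|F|+c(G,F))$.*

*Proof.* We first check that $\psi$ is subadditive. If both parts of a division are nonempty, then $c(G_1,F_1)+c(G_2,F_2)\ge2$. Suppose that, say, $F_2=\emptyset$. Then $G[\overline S]$ has no free edge, and it is connected because $|\delta(S)|\le3$. So $\overline S$ lies in one island, and shrinking it leaves $c$ unchanged.

By Lemmas 2 and 3, it remains to consider a reduced pair with $n\ge4$ and $F\ne\emptyset$, and to find $e\in F$ with
$$|N(e)|+c(G,F)-c(G_e,F_e)\le4. \tag{8}$$
Any edge with $|N(e)|\le3$ satisfies (8), since either $c(G_e,F_e)\ge1$ or $|F|\le3$. So we may assume that $V_1=\emptyset$ and that no free edge joins two nodes of $V_2$.

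If $V_2\ne\emptyset$, choose $u\in V_2$. Otherwise connectivity gives $F=E$, so $c(G,F)=1$, and we choose any node $u$. Let $e=uv$ and $uu'$ be two free edges at $u$. Then $v,u'\in V_3$. We have $|N(e)|=4$ in the first case and $|N(e)|=5$ in the second, so (8) will follow from $c(G_e,F_e)=2$.

If $G=K_4$, then $|F_e|=1$ and we are done. Otherwise $G$ has no triangle, so $u'$ keeps two free edges and $F_e\ne\emptyset$.

Suppose that $|F_e|=3$. No cubic graph has 8 edges, so we are in the first case and $|F|=7$. From $2|V_2|+3|V_3|=14$ and $2|V_2|\le3|V_3|$ we get $|V_2|=1$ and $|V_3|=4$. Exactly one edge then leaves these five nodes, which is impossible.

Suppose that the island of $u$ in $(G_e,F_e)$ has weight 3. It contains $u'$, so it also contains a node with exactly one edge of $F_e$. Such a node must be a neighbour of $v$. The island then contains $v$ and both neighbours of $v$ other than $u$, each of which keeps a free edge. Its weight is thus at least 4, a contradiction. Hence $c(G_e,F_e)=2$. □

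**Theorem 6.** *For a cubic bridgeless graph $G$ and any $\Omega\subseteq E$, a solution $H=(V,J)$ of $2EC(G,\Omega)$ with*
$$|J|\le\frac98\,OPT_{LP}(G,\Omega)+\frac{\max(|\Omega|,1)-2}{4}$$
*can be found in polynomial time.*

*Proof.*

**Case (a):** {Base Case} $G$ is 3-edge-connected.

Here $F=E\setminus\Omega$. Writing $c=c(G,F)$, Theorem 5 gives
$$|J|\le\frac{3n}2-\frac14\Big(\frac{3n}2-|\Omega|+c\Big)=\frac98n+\frac{|\Omega|-c}{4}. \tag{9}$$
This suffices if $c=2$, or if $\Omega=\emptyset$ (when $c=1$). It also suffices if $OPT_{LP}(G,\Omega)\ge n+\frac12$. Assume then that $\Omega\ne\emptyset$ and $c<2$. There are three possibilities.

- $F=\emptyset$. Then $OPT_{LP}(G,\Omega)=\frac32n\ge n+1$.
- Every island has weight 3. Take an island $K$ with $|K|\ge2$. It contains $(3|K|-3)/2$ obliged edges, so $|K|$ is odd, $K\ne V$, and there are at least $|K|$ such edges. Every LP solution has $x(\delta(K))\ge2$, and hence $\sum_{v\in K}x(\delta(v))\ge2|K|+2$. Thus $OPT_{LP}(G,\Omega)\ge n+1$.
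- $|F|=3$, so that $n\ge4$. If two free edges form a removable set, we delete them instead, and (9) holds with $c=2$. Otherwise any two free edges lie in a common 3-edge cut. Every fractionally removable $y$ then has $y(F)\le\frac32$, so $OPT_{LP}(G,\Omega)\ge\frac32n-\frac32\ge n+\frac12$.

**Case (b):** {Recursive Step} There is a 2-edge cut $\delta(S)=\{uv,u'v'\}$ with $u,u'\in S$.

We split $G$ as in [1]. The four ends are distinct, and the graphs $G'=G[S]+uu'$ and $G''=G[\overline S]+vv'$ are cubic and bridgeless. Let $\Omega'$ and $\Omega''$ consist of the inherited obliged edges and the respective new edge. Both are nonempty, and $|\Omega'|+|\Omega''|\le|\Omega|+2$.

An LP solution for $(G,\Omega)$ has value 1 on $uv$ and $u'v'$. Restrict it to $G[S]$ and give $uu'$ the value 1. Every cut of $G'$ has a side $A\subset S$ containing at most one of $u$ and $u'$, and its value equals that of $\delta_G(A)$. So the restriction is feasible. The same holds for $G''$, and therefore
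$$OPT_{LP}(G',\Omega')+OPT_{LP}(G'',\Omega'')\le OPT_{LP}(G,\Omega).$$

Solve the two instances recursively, and replace $uu'$ and $vv'$ by $uv$ and $u'v'$. This gives a solution for $(G,\Omega)$ with
$$|J|\le\frac98OPT_{LP}(G,\Omega)+\frac{|\Omega'|+|\Omega''|-4}{4}\le\frac98OPT_{LP}(G,\Omega)+\frac{|\Omega|-2}{4}.$$
Each split partitions the nodes, so there are fewer than $n$ splits. □

**Corollary 3.** *For cubic bridgeless graphs, a solution of $2EC(G)$ with fewer than $\frac98OPT_{LP}(G,\emptyset)$ edges can be found in polynomial time.*

## 6. Lower bounds for the integrality gap

We now give three families of instances. Their LP solutions all come from the following observation.

**Lemma 7.** *Let $D$ be a union of edge-disjoint cycles in a bridgeless graph, with no edge of $D$ in a 2-edge cut. Then the vector with value $\frac12$ on $D$ and $1$ elsewhere satisfies all cut constraints.*

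*Proof.* A cut contains an even number of edges of $D$. If it contains none, it has at least two edges of value 1. If it contains two, it has at least one further edge. If it contains four or more, these suffice. □

**Theorem 7.** *Each of the following classes contains arbitrarily large instances with $OPT_{LP}(G,\Omega)=n$ and with the stated bound on $OPT(G,\Omega)$.*

*(i) 3-edge-connected cubic graphs with an obliged matching: $OPT(G,\Omega)\ge\frac76n$.*

*(ii) Simple cubic bridgeless graphs with $\Omega=\emptyset$: $OPT(G,\Omega)\ge\frac98n-\frac12$.*

*(iii) 3-edge-connected graphs of maximum degree 4 with an obliged matching: $OPT(G,\Omega)\ge\frac65n-1$.*

*Proof.* (i) Take a 3-edge-connected cubic graph, replace each node by a triangle, and oblige the original edges. The new graph is cubic and 3-edge-connected, and $\Omega$ is a perfect matching. Lemma 7, applied to the triangles, gives LP value $n$. Each node needs an edge of its triangle, so a solution uses at least two edges of every triangle. It therefore has at least $\frac n2+\frac{2n}3=\frac76n$ edges.

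(ii) The *prism* consists of two triangles and a matching of three *rungs* between them. To *join* two disjoint graphs at edges $uu'$ and $vv'$, replace these edges by $uv$ and $u'v'$. Join $k$ prisms in a chain at their rungs, and join a Petersen graph at each of the remaining $k+2$ rungs. The result is simple, cubic and bridgeless, with $n=16k+20$.

Each piece is 3-edge-connected, and each of its replaced edges can be rerouted through the part attached there. So only the joining edges lie in 2-edge cuts. Let $D$ consist of the triangles of the prisms and, in each Petersen graph, a 2-factor avoiding the replaced edge. Lemma 7 gives LP value $n$.

A solution contains all the joining edges. Undoing the joins preserves the number of edges, and gives in each piece a 2-edge-connected spanning subgraph containing its replaced edges. A prism needs 7 edges, as in (i). A Petersen graph needs 11, since it is not Hamiltonian. Hence
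$$OPT(G,\emptyset)\ge7k+11(k+2)=\tfrac98n-\tfrac12.$$

(iii) Take nodes $w_0,\dots,w_{k-1}$, where $k\ge2$ and indices are taken modulo $k$. For each $i$, add a *section* consisting of triangles $w_ia_ib_i$ and $w_{i+1}a'_ib'_i$ and obliged edges $a_ia'_i$ and $b_ib'_i$. Then $n=5k$.

A cut separating two of the nodes $w_i$ has at least two edges in each of two sections. Any other cut has a side made up of inner nodes of sections, and each nonempty subset of $\{a_i,b_i,a'_i,b'_i\}$ has at least three edges leaving it. So the graph is 3-edge-connected, and Lemma 7, applied to the triangles, gives LP value $n$.

A solution uses at least one edge of each triangle. If it uses only one, that edge is $a_ib_i$ or $a'_ib'_i$, and the section is detached from $w_i$ or $w_{i+1}$. Two such triangles would disconnect the solution. Hence it has at least $2k+(4k-1)=\frac65n-1$ edges. □

Combining Theorem 7 with Corollaries 1, 2 and 3 gives our bounds on the gaps.

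**Corollary 4.** *The integrality gap of $2EC(G,\Omega)$ is*

- *exactly $\frac76$ for 3-edge-connected cubic graphs with an obliged matching;*
- *exactly $\frac98$ for cubic bridgeless graphs with no obliged edges;*
- *at least $\frac76$ and at most $\frac54$ for subcubic bridgeless graphs with arbitrary obliged edges;*
- *at least $\frac65$ for 3-edge-connected graphs of maximum degree 4 with an obliged matching.*

In family (i) the LP discards $\frac n2$ edges, while a solution can discard only $\frac n3$. So the fraction of the LP's discarded edges that Theorem 4 recovers cannot be raised from $\frac12$ to more than $\frac23$. A proof that $\frac23$ is always attainable would give the gap $\frac76$ for all subcubic instances. We leave this open.
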